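\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Decentralized Multiplier Method with Optimal Rate for
Demand-side Frequency Control using Noisy Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study flexible loads that must absorb a change in generation at the least total disutility. The loads have no communication network, and each sees only its own noisy estimate of the power mismatch. Brooks, Hager, and Zhu proved that their decentralized multi-block ADMM (DM-ADMM) solves this problem if the estimates are exact, the initial multipliers agree, the disutilities are strongly convex, and the penalty is small. We give an algorithm that needs none of these hypotheses. For convex disutilities and martingale-difference errors of bounded variance, consumption converges almost surely to an optimal point, and the mismatch and the disutility gap at time $k$ are $O(\sqrt{\ln\ln k/k})$. Under strong convexity the distance to the optimum obeys the same bound. We prove that the rates for the mismatch and the distance are optimal, iterated logarithm included. We also show that a change of algorithm is necessary: under independent noise DM-ADMM can fail with probability one, and no linear rule improves on the order $k^{-1/4}$.
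\end{abstract}

\section{Introduction}
The frequency of a power grid stays at its nominal value only while supply and demand agree. After a loss of generation, flexible loads can restore the balance by adjusting their consumption. Each adjustment inconveniences a consumer, so the burden should be divided to make the total disutility as small as possible. Since every load can estimate the mismatch from the frequency at its own terminals, one may hope to find this division without a communication network.

Zhao \emph{et al.}~\cite{ZTL} treated this problem for smooth disutilities by dual ascent, with messages between neighbors to counter the noise. Brooks, Hager, and Zhu~\cite{BHZ} introduced DM-ADMM, which allows nonsmooth disutilities and uses no messages. Their main theorem shows that the mismatch, the consumption, and the disutility all converge. It assumes exact estimates, equal initial multipliers, strong convexity, and a small penalty, and it gives no rate. They left noisy estimates and the removal of strong convexity as open problems.

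The noise-free setting is now well understood. There DM-ADMM is a case of the Chambolle--Pock method~\cite{CP}, for which larger step sizes have been justified~\cite{BUG,CPW}. Rates are also known for the related proximal Jacobian ADMM (PJ-ADMM)~\cite{Deng,Choi}.

With noise, the closest result we know is that of Brooks and Barooah~\cite{BB}. They prove almost sure convergence for convex disutilities, but they need Lipschitz gradients, strictly feasible solutions, and a connected graph over which gradients are exchanged. The stochastic allocation methods of~\cite{YLH,DB} also use a graph; the latter has an expected error of order $\ln k/\sqrt{k}$. Without a graph, local integrators are sensitive to measurement errors~\cite{DG}. The leaky integrator of Weitenberg \emph{et al.}~\cite{Weit} tolerates such errors at the cost of a steady-state offset.

In this work, we obtain all three conclusions of the theorem of~\cite{BHZ} with noise, without strong convexity, and without a graph. We also determine the best possible rate for a fixed number of loads, which is $\sqrt{\ln\ln k/k}$. Our bounds hold for the consumption actually applied at each time, test moves included. They concern a new algorithm, because DM-ADMM itself can be shown to fail. We call it the decentralized multi-scale multiplier (DMM) algorithm and give two versions. In the simpler one, all loads run the same program, none knows how many loads there are, and the rate is within a factor $\sqrt{\ln k}$ of optimal. In the other, the loads are numbered and the rate is optimal.

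Several ingredients are borrowed. Bisection on the multiplier, ranking of breakpoints, and shrinking boxes are classical in centralized resource allocation~\cite{Pat,Hoch}, and noisy bisection by a single observer is studied in~\cite{KK}. We use Tikhonov regularization and the median of means~\cite{NY}. Conveying information through control actions goes back to Witsenhausen~\cite{Wit} and is used for multi-player bandits in~\cite{BP}. Our second version also relies on Nisan's comparison protocol~\cite{Nisan} and Schulman's interactive codes~\cite{Sch}. The difficulty here is to keep loads with different observations in agreement while every move they make is as small as the target error.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:comp} compares it with what other algorithms can achieve, and Section~\ref{sec:conc} lists what remains open.

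\section{Problem Formulation}\label{sec:prob}
We use the model of~\cite{ZTL,BHZ}. Generation changes by a constant $C$ that no load knows. Load $i\in\{1,\dots,n\}$ changes its consumption by $x_i$ and incurs the disutility $f_i(x_i)$. The loads must solve
\begin{equation}\label{prob}
\begin{aligned}
&\text{minimize} && p(x)=\textstyle\sum_{i} f_i(x_i)\\
&\text{subject to} && x_i\in I_i,\quad i=1,\dots,n,\\
& && r(x)=\textstyle\sum_{i} x_i-C=0.
\end{aligned}
\end{equation}
Each $I_i$ is a closed interval, possibly unbounded. We set $f_i=+\infty$ outside $I_i$ and then shrink $I_i$ to the closure of the domain of $f_i$, which does not alter the problem. Let $I=\prod_i I_i$. Unmarked norms are Euclidean.

At time $k=0,1,\dots$, load $i$ applies $x_i^k\in I_i$ and then observes
\[
\hat r_i^k=r^k+e_i^k,
\]
where $r^k=r(x^k)$ and $e_i^k$ is its estimation error. We write $p^k=p(x^k)$. An algorithm is \emph{decentralized} if load $i$ computes $x_i^k$ from its own data, its own earlier observations, the time $k$, and random bits. It may also use $i$, $n$, and a bound $\sigma$ on the noise level.

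The DM-ADMM update is
\begin{equation}\label{dmadmm}
\begin{aligned}
y_i^{k+1}&=y_i^k+\rho\hat r_i^k,\\
x_i^{k+1}&=\argmin_{x}\ f_i(x)+y_i^{k+1}x
 +\tfrac{\rho}{2}(x+\hat r_i^k-x_i^k)^2 .
\end{aligned}
\end{equation}
Theorem~1 of~\cite{BHZ} shows that $r^k\to0$ and that $x^k$ and $p^k$ tend to the solution and the optimal value. Its hypotheses are that $e_i^k=0$, the $y_i^0$ are equal, $p-\xi\|\cdot\|^2$ is convex for some $\xi>0$, and $\rho<\xi/(2(n-1))$. With noise, $y_i^k-y_j^k$ becomes a random walk, and nothing in~\eqref{dmadmm} pulls it back.

\section{Decentralized Multi-scale Multiplier Algorithm}\label{sec:alg}
Like DM-ADMM, the algorithm combines local minimizations with a search for the multiplier that is driven by the residual. The search is restarted regularly, and it tests candidate points through scaled-down moves.

\subsection{Schedule and local variables}
Time is divided into \emph{epochs} $m=2,3,\dots$ of predetermined lengths. For $h=2,4,8,\dots$, \emph{cycle} $h$ consists of the epochs $h\le m<2h$. In these epochs we put
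\[
\eps_m=2^{-m},\qquad \Delta_m=2^{4h-3m}\ge\eps_m .
\]
Load $i$ stores an \emph{operating point} $z_i\in I_i$, a \emph{candidate} $w_i\in I_i$, and a record $D_i$ of $\sum_j(w_j-z_j)$. Initially $z=w=w^0$, where $w^0\in I$ is arbitrary, and $D_i=0$. During epoch $m$, each load stays within $\eps_m$ of its operating point. The candidate is computed in the background and takes over when the cycle ends.

\subsection{Estimating residuals}
To take a \emph{reading} at $x\in I$ in epoch $m$, the loads hold $x$ for $J_m$ blocks of $T_m$ steps, where
\[
J_m=\lceil 24\ln m\rceil,\qquad T_m=\lceil 2^{18}\sigma^24^m\rceil .
\]
Each load records the median of its $J_m$ block averages. If $\sigma=0$, we take $J_m=T_m=1$.

Let $c,v\in I$ and $\Delta\ge\eps_m$ satisfy $\|v-c\|_\infty\le\Delta$. To \emph{probe} $(c,v)$, load $i$ chooses $x_i',x_i''\in I_i$, with $z_i$ between them, such that
\[
x_i''-x_i'=(\eps_m/\Delta)(v_i-c_i).
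\]
This is possible because $|v_i-c_i|$ is at most the length of $I_i$. Both points are within $\eps_m$ of $z_i$. The result of the probe is $\Delta/\eps_m$ times the difference of the readings at $x''$ and $x'$. It estimates $\sum_j(v_j-c_j)$.

The center $c$ will be either $w$ or $z$. The \emph{offset} of load $i$ is $D_i$ in the first case and $0$ in the second. We have
\begin{equation}\label{split}
r(v)=r(z)+\textstyle\sum_j(c_j-z_j)+\sum_j(v_j-c_j).
\end{equation}
Load $i$ therefore estimates $r(v)$ by adding a reading at $z$, its offset, and a probe of $(c,v)$. We denote this estimate by $\tilde r_i(v)$.

\subsection{Refining a point}
A \emph{refinement} has a center $c$, a radius $\Delta$, and an integer level $g\ge1$. Put $\rho_g=2^{-4g}$, $\eta=\Delta/64$, $L=9g+7$, and
\begin{equation}\label{resp}
V_i(y)=\argmin_{|x-c_i|\le\Delta}\ f_i(x)+yx+\tfrac{\rho_g}{2}x^2 .
\end{equation}
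Load $i$ first finds a number $u_i$ by one of two searches.

\emph{Bisection.} Starting from $y_i^1=0$, for $t=1,\dots,L$ it computes
\begin{equation}\label{bisect}
v_i^t=V_i(y_i^t),\qquad
y_i^{t+1}=y_i^t+2^{g-t}\sign\tilde r_i(v^t).
\end{equation}
It takes $u_i=v_i^t$ for the first $t$ with $|\tilde r_i(v^t)|\le2\eta$, or for $t=L$ if there is none. The multipliers may drift apart in~\eqref{bisect}. With accurate readings, however, this happens only after every load has fixed its $u_i$.

\emph{Ranking.} Let $\delta=\eta/n$, and call load $i$ \emph{active} if $I_i$ has length at least $\delta$. Divide $[-2^g,2^g]$ into $2^{L'}$ equal parts, where $L'=L+1+\lceil\log_2n\rceil$. An active load lists $Q=256n+1$ points of this grid. The first is $s_{i,1}=-2^g$, and $s_{i,j+1}$ is the largest grid point $s$ with $V_i(s_{i,j})-V_i(s)\le\delta$.

Order the entries of all the lists by value, breaking ties by $i$ and then by $j$. The loads announce whether they are active and compare their entries in pairs, so that each learns the ranks of its own entries. They do this through small changes in consumption, as specified in the proof of Lemma~\ref{lem:epoch}.

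For $q=1,\dots,nQ$, an active load sets $v_i^q=V_i(s_{i,j})$, where $j$ is its last entry of rank at most $q$, or $j=1$ if there is none. An inactive load sets $v_i^q=c_i$. Each load takes $u_i=v_i^q$ for a $q$ that minimizes its own $|\tilde r_i(v^q)|$.

\emph{Rounding.} After either search, load $i$ rounds $u_i-c_i$ toward zero to a multiple of $\Delta/32$ and adds it to $c_i$, obtaining $c_i^+$. The loads probe $(c,c^+)$. Load $i$ rounds the result to the nearest multiple of $\Delta/32$ and calls it $S_i$. Whatever the noise,
\begin{equation}\label{always}
c^+\in I,\qquad \|c^+-c\|_\infty\le\Delta .
\end{equation}

\begin{center}
\begin{tabular}{p{0.92\columnwidth}}
\textsc{DMM algorithm}\\ \hline
In epoch $m$ of cycle $h$, load $i$ does the following.\\
1. Refine $w$ with radius $\Delta_m$ and level $h$. Then set $w_i\leftarrow w_i^+$ and $D_i\leftarrow D_i+S_i$.\\
2. Refine $z$ with radius $\eps_m$ and level $h/2$. Then set $z_i\leftarrow z_i^+$ and $D_i\leftarrow D_i-S_i$.\\
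3. If $m=2h-1$, set $z_i\leftarrow w_i$ and $D_i\leftarrow0$.\\ \hline
\end{tabular}
\end{center}

\section{Convergence of the DMM Algorithm}\label{sec:conv}
Let $\mathcal F_k$ be generated by the errors and random bits that precede the observations at time $k$. Fresh bits are independent of the past. We make two assumptions.

\begin{assumption}\label{as:f}
Every $f_i$ is convex, proper, and lower semi-continuous, and Problem~\eqref{prob} has a solution and a Lagrange multiplier $y^\star$.
\end{assumption}

\begin{assumption}\label{as:e}
For all $i$ and $k$, $\E[e_i^k\mid\mathcal F_k]=0$ and $\E[(e_i^k)^2\mid\mathcal F_k]\le\sigma^2$.
\end{assumption}

Assumption~\ref{as:f} is also used in~\cite{BHZ}. Assumption~\ref{as:e} formalizes the noise model described there, and it allows any dependence between the errors of different loads. Let $x^\star$ be the solution of least norm, so that $-y^\star\in\partial f_i(x_i^\star)$ for all $i$. Let $p^\star=p(x^\star)$, and fix
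\[
M\ge\max\{\|w^0\|,\|x^\star\|,|y^\star|\}.
\]
We call $p$ $\mu$-strongly convex if $\mu>0$ and $p-\frac\mu2\|\cdot\|^2$ is convex.

The lemmas and propositions below are proved in the Appendix. The first identifies the point that a refinement of level $g$ aims at.

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{as:f} hold, and let $X_i(y)$ minimize $f_i(x)+yx+\frac{\rho_g}{2}x^2$. There is $\bar y^g\in[-2M,2M]$ such that $\bar x^g=(X_i(\bar y^g))_i$ satisfies
\[
r(\bar x^g)=0,\quad \|\bar x^g\|\le M,\quad
0\le p(\bar x^g)-p^\star\le\tfrac12\rho_gM^2 .
\]
Moreover, $\bar x^g\to x^\star$ as $g\to\infty$, and $p$ is Lipschitz on a neighborhood of $x^\star$ in $I$. If $p$ is $\mu$-strongly convex, then $\|\bar x^g-x^\star\|\le2\rho_gM/\mu$.
\end{lemma}

Call epoch $m$ \emph{clean} if every reading of every load is within $\eps_m/256$ of the true residual. For ranking, we also require that all announcements and all comparisons between active loads are correct. Put $\phi_m=m\ln m$ for bisection and $\phi_m=\ln m$ for ranking.

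\begin{lemma}\label{lem:epoch}
Let Assumption~\ref{as:e} hold with $\sigma>0$. Epoch $m$ is clean with probability at least $1-B_1/m^2$. Its length is deterministic and lies between $T_m$ and $A_1(\sigma^24^m+1)\phi_m$. Every $x^k$ applied in it satisfies $x^k\in I$ and $\|x^k-z\|_\infty\le\eps_m$, where $z$ is the operating point at its start. The constants $A_1,B_1$ depend only on $n$, and $A_1$ is absolute for bisection.
\end{lemma}

\begin{proposition}\label{prop:refine}
Let Assumption~\ref{as:f} hold. Consider a refinement in a clean epoch in which every offset equals $\sum_j(c_j-z_j)$. Suppose that $\Delta\ge\rho_g$, $|\bar y^g|\le2^g$, and $\|c-\bar x^g\|_\infty\le\Delta$. Then, for either search,
\[
\|c^+-\bar x^g\|_\infty\le\Delta/8,
\]
and $S_i=\sum_j(c_j^+-c_j)$ for all $i$.
\end{proposition}

The next result shows that the algorithm recovers from any earlier errors.

\begin{proposition}\label{prop:cycle}
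Let Assumption~\ref{as:f} hold. Suppose that $2^g\ge2M+2^{g/2+2}$ and that all epochs of cycles $g$ and $2g$ are clean. Then, at every time $k$ in an epoch $m$ of cycle $2g$,
\begin{equation}\label{track}
\|x^k-\bar x^g\|_\infty\le2\eps_m .
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:e} hold, and let $x^k$ be generated by the DMM algorithm. Put
\[
\psi_k=\begin{cases}
\sigma\sqrt{\ln\ln k/k}&\text{for ranking},\\
\sigma\sqrt{\ln k\,\ln\ln k/k}&\text{for bisection}.
\end{cases}
\]

(a) If $\sigma>0$, then almost surely $x^k\to x^\star$ and
\[
|r^k|+|p^k-p^\star|=O(\psi_k).
\]
If $p$ is also strongly convex, then $\|x^k-x^\star\|=O(\psi_k)$ almost surely.

(b) If $\sigma>0$ and $K\ge K_0$, then with probability at least $1-B/\ln K$ the following holds for all $k\ge K$. We have $|r^k|\le An\psi_k$ and, if $p$ is $\mu$-strongly convex,
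\[
\|x^k-x^\star\|_\infty\le A(1+M/\mu)\psi_k .
\]
Here $K_0$ depends only on $n,\sigma,M$. The constants $A,B$ depend only on $n$, and $A$ is absolute for bisection.

(c) If $\sigma=0$ and bisection is used, the conclusions of (a) hold with $2^{-\gamma\sqrt k}$ in place of $\psi_k$, for an absolute constant $\gamma>0$.
\end{theorem}

\begin{proof}
Let $\sigma>0$, and let time $k$ lie in epoch $m$ of cycle $2g$. Summing the lengths in Lemma~\ref{lem:epoch} gives, for large $k$,
\[
\sigma^24^m\le T_{m-1}\le k\le2A_1\sigma^24^m\phi_m .
\]
Hence $m/\log_4k\to1$, and $\frac12\ln k\le m\le\ln k$ for large $k$. It follows that
\begin{equation}\label{epsk}
\eps_m^2=4^{-m}\le2A_1\sigma^2\phi_m/k\le2A_1\psi_k^2 .
\end{equation}
Since $m<4g$, we also have $\rho_g\le\eps_m$ and $g>\frac18\ln k$. Choose $K_0$ so that these inequalities and $2^g\ge2M+2^{g/2+2}$ hold for all $k\ge K_0$.

For $K\ge K_0$, let $\Omega_K$ be the event that all epochs with index above $\frac18\ln K$ are clean. By Lemma~\ref{lem:epoch} and a union bound, $\Prob(\Omega_K)\ge1-B/\ln K$. On $\Omega_K$, inequality~\eqref{track} holds for all $k\ge K$. Lemma~\ref{lem:reg} then gives $|r^k|\le2n\eps_m$ and, in the strongly convex case,
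\[
\|x^k-x^\star\|_\infty\le2\eps_m+2\eps_mM/\mu .
\]
By~\eqref{epsk}, part (b) holds with $A=2\sqrt{2A_1}$.

Almost surely, some $\Omega_K$ occurs. Then $x^k\to x^\star$, by~\eqref{track} and $\bar x^g\to x^\star$. Eventually $x^k$ and $\bar x^g$ both lie in the neighborhood on which $p$ is Lipschitz, so
\[
|p^k-p^\star|\le|p^k-p(\bar x^g)|+\tfrac12\rho_gM^2=O(\eps_m).
\]
Together with (b), this proves (a).

If $\sigma=0$, every epoch is clean, and epoch $m$ takes $O(m)$ steps. Thus $k=O(m^2)$ and $\eps_m\le2^{-\gamma\sqrt k}$. Using this in place of~\eqref{epsk} proves (c).
\end{proof}

\section{Comparison with Other Algorithms}\label{sec:comp}
We compare algorithms by proving lower bounds, whose proofs are in the Appendix. Throughout this section the $e_i^k$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of all random bits.

\subsection{Comparison with DM-ADMM and linear rules}
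Take $n=2$, $C=0$, and $f_i(x)=\frac12(x-\theta_i)^2$. Call a deterministic decentralized algorithm \emph{linear} if, when $I_i=\mathbb R$, each $x_i^k$ is an affine function of the earlier observations of load $i$. The coefficients may depend in any way on $i$, $k$, and $\theta_i$. When run without messages, DM-ADMM, PJ-ADMM, dual ascent, and leaky integral control are all linear. They remain so under any preset schedule of gains, averaging, and restarts.

\begin{proposition}\label{prop:linear}
(a) Let $\theta=(0,0)$, with $0$ interior to $I_1$ and $I_2$. Run~\eqref{dmadmm} from any fixed initial values, with any bounded deterministic sequence of penalties $\rho^{(k)}>0$. Then $\Prob(x^k\to x^\star)=0$.

(b) Let $I_1=I_2=\mathbb R$. For a linear algorithm, let $E_k$ be the largest value of $\E\|x^k-x^\star\|^2$ over $\theta\in\{(0,0),(1,1),(0,1)\}$. Then
\[
\limsup_{k\to\infty}\sqrt k\,E_k\ge\sigma/6 .
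\]
\end{proposition}

The error of a linear algorithm is Gaussian. By the Paley--Zygmund inequality, its norm exceeds half its root-mean-square value with probability bounded away from zero. So on one of these three problems the error is not $o(k^{-1/4})$, even in probability. Theorem~\ref{thm:main} gives $k^{-1/2+o(1)}$ on all three. A related weakness of linear schemes is known in coding with noisy feedback~\cite{KLW}.

\subsection{Comparison with arbitrary algorithms}
\begin{theorem}\label{thm:lower}
(a) Fix the disutilities and any algorithm that is not told $C$. The algorithm may be centralized, with access to all disutilities and all past observations. For Lebesgue-almost every $C$, almost surely,
\[
\limsup_{k\to\infty}\frac{|r^k|}{\sqrt{\ln\ln k/k}}\ge\sigma\sqrt{2/n}.
\]

(b) Let $n=2$ and $C=0$. Fix any decentralized algorithm; the loads may know $C$ and share their random bits. For every sufficiently large $k$, there is a problem with $1$-strongly convex quadratic disutilities on bounded intervals, admitting $M=1$, for which
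\[
\Prob\Big(\|x^k-x^\star\|_\infty\ge\sigma\sqrt{\ln\ln k/(5k)}\Big)\ge\tfrac13 .
\]
\end{theorem}

Since $|r^k|\le\|x^k-x^\star\|_1$, part (a) shows that the ranking version has the best almost sure order for both the mismatch and the distance. It is a bound of the kind first proved by Farrell~\cite{Far}. Part (b) shows that the factor $\ln\ln k$ is needed even at a single time and with constant probability. Its cause is decentralization alone, since $C$ is known. It is an analogue, for this model, of the communication lower bound for comparing two integers~\cite{Viola,BW}.

\section{Conclusion}\label{sec:conc}
Loads that see only their own noisy estimates of the mismatch can reach an optimal allocation for general convex disutilities. For a fixed number of loads, the optimal order of the mismatch is $\sqrt{\ln\ln k/k}$, and the same is true of the distance to the optimum under strong convexity. Thus the conclusions of the theorem of~\cite{BHZ} can be attained with noise and without strong convexity, although not by DM-ADMM itself.

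These results are asymptotic. Our constants are large, and we make no claim about performance in the first seconds after a contingency. The algorithm needs a common clock, unbiased estimates, and a constant $C$. The best dependence on $n$ and the case of time-varying generation remain open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Write $\rho=\rho_g$. By monotonicity of $\partial f_i$, the map $X_i$ is nonincreasing and $(1/\rho)$-Lipschitz. The inclusion $-y^\star\in\partial f_i(x_i^\star)$ says that $x_i^\star=X_i(y^\star-\rho x_i^\star)$. Therefore
\[
X_i(y^\star-\rho M)\ge x_i^\star\ge X_i(y^\star+\rho M).
\]
Sum over $i$. The intermediate value theorem gives $\bar y^g$ with $|\bar y^g-y^\star|\le\rho M$ and $r(\bar x^g)=0$.

The point $\bar x^g$ minimizes $p+\frac\rho2\|\cdot\|^2$ subject to $r=0$, so
\begin{equation}\label{tik}
0\le p(\bar x^g)-p^\star\le\tfrac\rho2\big(\|x^\star\|^2-\|\bar x^g\|^2\big).
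\end{equation}
This gives the bounds on $\|\bar x^g\|$ and $p(\bar x^g)$. By lower semi-continuity, every cluster point of $(\bar x^g)$ is a solution of norm at most $\|x^\star\|$, and hence equals $x^\star$.

The right side of~\eqref{tik} is at most $\rho M\|\bar x^g-x^\star\|$. If $p$ is $\mu$-strongly convex, the middle term is at least $\frac\mu2\|\bar x^g-x^\star\|^2$. This proves the distance bound.

It remains to show that $f_i$ is Lipschitz near $x_i^\star$ in $I_i$. This is standard if $x_i^\star$ is interior to $I_i$ and trivial if $I_i$ is a point. If $x_i^\star$ is the left endpoint, take an interior point $b$. All difference quotients of $f_i$ on $[x_i^\star,b]$ lie between $-y^\star$ and the finite left derivative at $b$. The right endpoint is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
We use the Azuma--Hoeffding inequality in the following form. If each of $J$ successive events has conditional probability at most $a$ given the past, then at least $(a+b)J$ of them occur with probability at most $e^{-2b^2J}$.

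\emph{Readings.} By Assumption~\ref{as:e}, the average error over a block has conditional second moment at most $\sigma^2/T_m$. By Chebyshev's inequality, it exceeds $\eps_m/256$ in absolute value with conditional probability at most $1/4$. The median is inaccurate only if at least half of the blocks are. This has probability at most $e^{-J_m/8}\le m^{-3}$.

An epoch contains $O(m)$ readings with bisection and $O(n^2)$ with ranking. All are taken at points of $I$ within $\eps_m$ of $z$ in each coordinate, and $z$ changes only at the end of the epoch. A union bound over readings and loads proves the lemma for bisection.

\emph{Two cited results.} For ranking we use the following facts about two-party protocols.

(F1) Two parties with private random bits can decide which of their $\ell$-bit integers is larger, or that they are equal, with error probability at most $\zeta<1/2$ by exchanging $O(\log(\ell/\zeta))$ bits. This is due to Nisan~\cite{Nisan} (see also~\cite{Viola}), with Newman's theorem~\cite{New} to make the random bits private.

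(F2) There is an absolute constant $\nu\in(0,1/2)$ with the following property. Every deterministic protocol of $\ell$ bits can be simulated by a deterministic protocol of $\Theta(\ell)$ bits, with a fixed order of speaking, so that both parties recover the original transcript whenever at most a fraction $\nu$ of the bits is flipped~\cite{Sch,BR}.

\emph{Sending one bit.} Put $d=\eps_m/(64n)\le\delta$ and $T'=\lceil16\sigma^2/(\nu d^2)\rceil$. An active load $i$ chooses a subinterval of $I_i$ of length $d$ that contains $z_i$. It holds the lower endpoint for $T'$ steps. For the next $T'$ steps it holds the lower endpoint to send $0$ and the upper endpoint to send $1$. All other loads hold their operating points.

The receiver subtracts its first average from its second and compares the result with $d/2$. The error in this difference has conditional second moment at most $2\sigma^2/T'$. So the bit is flipped with conditional probability at most $8\sigma^2/(T'd^2)\le\nu/2$. An inactive load holds $z_i$ in its turns, which amounts to sending $0$.

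\emph{Announcements and comparisons.} An active load announces itself by sending $1$ repeatedly, and the others take a majority vote. With $O(\ln m)$ repetitions, each vote errs with probability at most $m^{-2}$.

A fixed time slot is reserved for each pair of entries of different loads, whether or not those loads are active. Results involving an inactive load are ignored. An entry is specified by $L'+1=O(m+\ln n)$ bits. The two loads draw their random bits and run the protocol of (F1) with $\zeta=m^{-2}$. They pad it to at least a large constant times $\ln m$ bits and encode it by (F2). By the Azuma--Hoeffding inequality, more than a fraction $\nu$ of the bits is flipped with probability at most $m^{-2}$. So a comparison between active loads errs with probability at most $2m^{-2}$.

An epoch has $O(n^4)$ announcements and comparisons. Each uses $O(\ln(mn))$ bits, and each bit takes $O(n^2\sigma^24^m+1)$ steps. Every load stays in $I_i$ and within $d\le\eps_m$ of $z_i$. Adding the lengths and the error probabilities proves the lemma for ranking.
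\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Write $\bar x=\bar x^g$, $\bar y=\bar y^g$, and $V(y)=(V_i(y))_i$. In a clean epoch a probe errs by at most $\Delta/128$. Since $\sum_j(c_j^+-c_j)$ is a multiple of $\Delta/32$, every $S_i$ equals it. By~\eqref{split}, every estimate satisfies
\begin{equation}\label{acc}
|\tilde r_i(v)-r(v)|\le\eps_m/256+\Delta/128\le\eta .
\end{equation}

The number $V_i(y)$ is the projection of $X_i(y)$ onto $[c_i-\Delta,c_i+\Delta]$. So $V_i$ is nonincreasing and $(1/\rho_g)$-Lipschitz, and $V(\bar y)=\bar x$. The differences $V_i(y)-\bar x_i$ are all nonnegative if $y\le\bar y$ and all nonpositive if $y\ge\bar y$. As $r(\bar x)=0$, this gives
\begin{equation}\label{ell1}
\|V(y)-\bar x\|_1=|r(V(y))|\quad\text{for every }y .
\end{equation}
We also note that
\begin{equation}\label{fine}
2^{g+1-L}/\rho_g=\rho_g/64\le\eta .
\end{equation}
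Rounding moves $u_i$ by at most $2\eta$, and $\Delta/8=8\eta$. It therefore suffices to prove $|u_i-\bar x_i|\le5\eta$.

\emph{Bisection.} Let $\tau$ be the first $t\le L$ with $|r(v^t)|\le\eta$, or $\tau=L$ if there is none. We claim that for $t\le\tau$ all loads hold the same multiplier $y^t$, and that $|y^t-\bar y|\le2^{g+1-t}$. This is true for $t=1$. Suppose it is true for some $t<\tau$. Then $|r(v^t)|>\eta$, so by~\eqref{acc} every load finds the sign of $r(V(y^t))$. This is the sign of $\bar y-y^t$, and~\eqref{bisect} gives the claim for $t+1$.

Let $t_i$ be the index that load $i$ selects. If $|r(v^\tau)|\le\eta$, then $|\tilde r_i(v^\tau)|\le2\eta$; otherwise $\tau=L$. In both cases $t_i\le\tau$, so $v^{t_i}=V(y^{t_i})$. If $|\tilde r_i(v^{t_i})|\le2\eta$, then \eqref{acc} and~\eqref{ell1} give $|u_i-\bar x_i|\le3\eta$. If not, then $t_i=L$, and the claim and~\eqref{fine} give $|u_i-\bar x_i|\le\eta$.

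\emph{Ranking.} By~\eqref{fine}, $V_i$ changes by at most $\delta/2$ between adjacent grid points. Hence $V_i(s_{i,j})-V_i(s_{i,j+1})>\delta/2$ whenever $s_{i,j+1}<2^g$. The total decrease of $V_i$ is at most $2\Delta=128n\delta$, so $s_{i,Q}=2^g$. Put $s_{i,Q+1}=2^g$.

The computed ranks are correct because the epoch is clean. Say that $y$ \emph{fits} $q$ if $s_{i,j}\le y\le s_{i,j+1}$ for every active $i$, where $j$ is the index that defines $v_i^q$. In that case $|v_i^q-V_i(y)|\le\delta$ for every active load. The same holds for inactive loads, whose intervals are shorter than $\delta$. So $\|v^q-V(y)\|_1\le\eta$ whenever $y$ fits $q$.

Some $y$ fits each $q$: take the entry of rank $q$, or $2^g$ if there are fewer than $q$ entries. Thus~\eqref{ell1} gives
\begin{equation}\label{rank}
\|v^q-\bar x\|_1\le|r(v^q)|+2\eta\quad\text{for all }q .
\end{equation}
Let $\bar q$ be the number of entries that are at most $\bar y$, or $\bar q=1$ if no load is active. Then $\bar y$ fits $\bar q$, so $|r(v^{\bar q})|\le\eta$. By~\eqref{acc}, the index $q$ selected by load $i$ has $|r(v^q)|\le3\eta$. Now~\eqref{rank} gives $|u_i-\bar x_i|\le5\eta$.
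\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
By~\eqref{always}, each $w_i$ moves by at most $\frac872^h$ during cycle $h$, clean or not. Its total movement before cycle $g$ is therefore at most $2^{g/2+2}$. At the start of cycle $g$ we thus have
\[
\|w-\bar x^g\|_\infty\le2M+2^{g/2+2}\le2^g=\Delta_g .
\]
We also have $z=w$, $D_i=0$, and $|\bar y^g|\le2M\le2^g$.

Throughout cycle $g$ the records $D_i$ remain exact. Indeed, the proof that $S_i$ is exact used only that the epoch is clean, so it covers both Step~1 and Step~2. The radii $\Delta_m$ exceed $\rho_g$ and shrink by a factor $8$ per epoch. Proposition~\ref{prop:refine} therefore applies inductively to Step~1. After Step~3 of the last epoch,
\[
\|z-\bar x^g\|_\infty\le\Delta_{2g-1}/8=\eps_{2g}.
\]

In cycle $2g$, Step~2 has level $g$, offset $0$, and radius $\eps_m\ge\rho_g$. By Proposition~\ref{prop:refine} and induction, $\|z-\bar x^g\|_\infty\le\eps_m$ at the start of each of its epochs. During the epoch $\|x^k-z\|_\infty\le\eps_m$, and~\eqref{track} follows.
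\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
(a) Here $x^\star=0$. If $x^k\to0$, the interval constraints are eventually inactive, and
\[
x_i^{k+1}+y_i^{k+1}+\rho^{(k)}(x_i^{k+1}+\hat r_i^k-x_i^k)=0 .
\]
Subtracting the two equations shows that
\[
Z_k=y_1^0-y_2^0+\sum_{t<k}\rho^{(t)}(e_1^t-e_2^t)+2\rho^{(k)}(e_1^k-e_2^k)
\]
tends to $0$ on this event. But $Z_k$ is Gaussian with variance at least $2(\sigma\rho^{(0)})^2$. By Fatou's lemma, for every $\eps>0$,
\[
\Prob(Z_k\to0)\le\liminf_k\Prob(|Z_k|\le\eps)\le\eps/(\sigma\rho^{(0)}).
\]
Let $\eps\to0$.

(b) We use a cut-and-paste argument, as in communication complexity. Let $u^k$ and $v^k$ be the noise-free trajectories for $\theta=(0,0)$ and $\theta=(1,1)$. Both problems have the solution $0$. By linearity these trajectories are the means of the noisy ones, so $\|u^k\|^2,\|v^k\|^2\le E_k$.

Now take $\theta=(0,1)$, for which $x_1^\star=-1/2$, and consider the particular errors
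\[
\bar e_1^t=u_2^t-v_2^t,\qquad \bar e_2^t=v_1^t-u_1^t\qquad(t<k).
\]
By induction, load 1 observes $u_1^t+u_2^t$, load 2 observes $v_1^t+v_2^t$, and the trajectory is $(u_1^t,v_2^t)$. Moreover, $\|\bar e\|^2\le4\sum_{t<k}E_t$.

For general errors, $x_1^k-x_1^\star=b+\langle\ell,e\rangle$ with deterministic $b$ and $\ell$, and $b^2+\sigma^2\|\ell\|^2\le E_k$. Substituting $e=\bar e$ gives $u_1^k+\frac12=b+\langle\ell,\bar e\rangle$. Hence
\[
\frac12\le2\sqrt{E_k}+\frac2\sigma\Big(E_k\sum_{t<k}E_t\Big)^{1/2}.
\]
If $a=\limsup\sqrt kE_k$ is finite, then $E_k\to0$ and $\limsup E_k\sum_{t<k}E_t\le2a^2$. Therefore $a\ge\sigma/(4\sqrt2)>\sigma/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Draw $C$ from $N(0,1)$, independently of the errors and the random bits. Let $\mathcal G_k$ be generated by the bits and the variables $C-e_i^t$ with $t<k$. Since $\hat r_i^t=\sum_jx_j^t-(C-e_i^t)$, induction shows that $x^k$ is $\mathcal G_k$-measurable.

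Let $\hat C_k=\E[C\mid\mathcal G_k]$ and $v_k=(1+nk/\sigma^2)^{-1}$. Then $C-\hat C_k$ is $N(0,v_k)$. For $k'>k$, the increment $\hat C_{k'}-\hat C_k$ is $N(0,v_k-v_{k'})$ and independent of $\mathcal G_k$.

Fix an integer $b\ge2$, and put $k_j=b^j$. The event
\[
\Big|\hat C_{k_{j+1}}-\sum_ix_i^{k_j}\Big|\ge\sqrt{2(v_{k_j}-v_{k_{j+1}})\ln j}
\]
belongs to $\mathcal G_{k_{j+1}}$. Its conditional probability given $\mathcal G_{k_j}$ is at least
\[
\Prob\big(N(0,1)\ge\sqrt{2\ln j}\big)\sim\frac1{j\sqrt{4\pi\ln j}},
\]
which is not summable. By L\'evy's conditional Borel--Cantelli lemma, the event almost surely occurs infinitely often.

On the other hand, $|C-\hat C_{k_{j+1}}|>2\sqrt{v_{k_{j+1}}\ln j}$ has probability at most $2/j^2$, so it almost surely occurs finitely often. Since $\ln j\sim\ln\ln k_j$ and $v_k\sim\sigma^2/(nk)$, the triangle inequality gives
\[
\limsup_k\frac{|r^k|}{\sqrt{\ln\ln k/k}}\ge
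\frac\sigma{\sqrt n}\Big(\sqrt{2-2/b}-\frac2{\sqrt b}\Big)
\]
almost surely. Let $b\to\infty$ and apply Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $\eps=\sigma\sqrt{\ln\ln k/(5k)}$ and $N=\lfloor1/(2\eps)\rfloor$. For distinct $\alpha,\beta\in\{1,\dots,N\}$, take $I_1=I_2=[-\eps,\eps]$ and
\[
f_1(x)=\tfrac12x^2+2\eps\alpha x,\qquad f_2(x)=\tfrac12x^2+2\eps\beta x .
\]
The solution has $x_1^\star=-x_2^\star=\eps\sign(\beta-\alpha)$, with multiplier $-\eps(\alpha+\beta)$. So $M=1$ is admissible for large $k$.

Let $\Prob_0$ be the law under which the observations $\hat r_i^t$, $t<k$, are independent $N(0,\sigma^2)$ variables, independent of the random bits. Regard the actions of each load as functions of its data, its observations, and the bits. Then $u=(x_1^t)_{t<k}$ does not involve $\beta$, and $v=(x_2^t)_{t<k}$ does not involve $\alpha$. Let $\chi_\alpha=1$ if $x_1^k>0$, and $\chi_\alpha=-1$ otherwise.

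Put $W_t=\hat r_1^t+\hat r_2^t$. The true law $\Prob_{\alpha\beta}$ has density
\[
\Lambda_{\alpha\beta}=\exp\big((\langle u+v,W\rangle-\|u+v\|^2)/\sigma^2\big)
\]
with respect to $\Prob_0$. To factor it, enlarge $\Prob_0$ by further independent $N(0,2\sigma^2)$ variables $W_t'$, and define
\begin{align*}
F_\alpha&=\exp\big((\langle u,W+W'\rangle-2\|u\|^2)/\sigma^2\big),\\
G_\beta&=\exp\big((\langle v,W-W'\rangle-2\|v\|^2)/\sigma^2\big).
\end{align*}
The mean of $\exp(\langle u-v,W'\rangle/\sigma^2)$ over $W'$ is $\exp(\|u-v\|^2/\sigma^2)$. By the parallelogram law, the mean of $F_\alpha G_\beta$ over $W'$ is $\Lambda_{\alpha\beta}$. Hence
\[
\E_{\alpha\beta}[\chi_\alpha]=\E_0[\chi_\alpha F_\alpha G_\beta].
\]

Given the past, $u_t$ is fixed and $W_t+W_t'$ is $N(0,4\sigma^2)$. So the factor of $F_\alpha^2$ at time $t$ has conditional mean $e^{4u_t^2/\sigma^2}\le e^{4\eps^2/\sigma^2}$. The same argument applies to $G_\beta$, and therefore
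\[
\E_0F_\alpha^2,\ \E_0G_\beta^2\le e^{4k\eps^2/\sigma^2}=(\ln k)^{4/5}.
\]
Hilbert's inequality~\cite{HLP} states that $|\sum_{\alpha\ne\beta}a_\alpha b_\beta/(\beta-\alpha)|\le\pi\|a\|\|b\|$ for real vectors $a,b$. Apply it with $a_\alpha=\chi_\alpha F_\alpha$ and $b_\beta=G_\beta$. Taking expectations and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{hilbert}
\sum_{\alpha\ne\beta}\frac{\E_{\alpha\beta}[\chi_\alpha]}{\beta-\alpha}\le\pi N(\ln k)^{4/5}.
\end{equation}

Suppose that $\Prob_{\alpha\beta}(\chi_\alpha\ne\sign(\beta-\alpha))<1/3$ for all $\alpha\ne\beta$. Then the left side of~\eqref{hilbert} is at least
\[
\frac13\sum_{\alpha\ne\beta}\frac1{|\beta-\alpha|}\ge\frac23N(\ln N-1).
\]
Since $\ln N\sim\frac12\ln k$, this contradicts~\eqref{hilbert} for large $k$. So for some pair, $\chi_\alpha\ne\sign(\beta-\alpha)$ with probability at least $1/3$. On that event $|x_1^k-x_1^\star|\ge\eps$.
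\end{proof}

\end{document}
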